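# A Short Proof of the Regret Bounds for Kernelized Online Imbalanced Learning with Fixed Budgets

Claude

*Autonomous unpublished manuscript*

This note gives a short, self-contained proof of the regret theorem for Kernelized Online Imbalanced Learning (KOIL), Theorem 1 in the appendix of (Hu et al. 2015). Equations of that appendix are cited as (A.1), (A.2), and so on. The idea is that a KOIL iterate is a moving average of negative hinge subgradients. Completing a square then reduces the regret to the squared error of this average.

The printed theorem needs two qualifications.

- Its first bound (A.23) is stated for $\eta>0$, although the original proof uses $\eta<1$. We prove it for $0<\eta\le 1$, with smaller constants. With the appendix's value of $U$, it fails for every $\eta>1$.
- Its second bound (A.24) is derived as if the compensated and uncompensated runs used the same hinge subgradients. In that case we prove it as printed. When each run computes its own subgradients, (A.24) is **false**. We prove that it then holds with $R_T$ replaced by the right-hand side of (A.23).

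The section **Main Theoretical Results** contains the proof and its relation to earlier work. The section **Counterexamples** shows that neither qualification can be dropped.

# Main Theoretical Results

After fixing the notation, we compare the risk with a squared distance (Lemma 1) and bound the squared error of a moving average (Lemma 2). All the regret bounds follow from these two facts.

## Assumptions and Notation

The examples are $\mathbf z_t=(\mathbf x_t,y_t)\in\mathcal Z=\mathcal X\times\{-1,+1\}$ for $t\in[T]$. Let $\kappa$ be a kernel with Reproducing Kernel Hilbert Space $\mathcal H$. All norms and inner products are those of $\mathcal H$. The pair-wise hinge loss is

$$\ell_h(f,\mathbf z,\mathbf z')=\left[1-\tfrac12(y-y')(f(\mathbf x)-f(\mathbf x'))\right]_+ .$$

At trial $t$, the set $N_t$ indexes the nearest stored examples with label $-y_t$, and $|N_t|\le k$. The proof does not depend on how these sets are selected, so it covers any buffer policy. For $i\in N_t$, put $\varphi_{t,i}=y_t(\kappa(\mathbf x_t,\cdot)-\kappa(\mathbf x_i,\cdot))$, so that $\ell_h(f,\mathbf z_t,\mathbf z_i)=[1-\langle f,\varphi_{t,i}\rangle]_+$. For $C>0$, the risk and the negative subgradient of its hinge part are

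$$\hat{\mathcal L}_t(f)=\tfrac12\|f\|^2+C\sum_{i\in N_t}[1-\langle f,\varphi_{t,i}\rangle]_+,\qquad g_t(f)=C\sum_{i\in V_t(f)}\varphi_{t,i},$$

where $V_t(f)=\{i\in N_t:\langle f,\varphi_{t,i}\rangle<1\}$ is the *valid set*. The KOIL update (A.6) is

$$f_1=0,\qquad f_{t+1}=(1-\eta)f_t+\eta\, g_t(f_t). \tag{1}$$

**Update Buffers.** When a buffer overflows, a support vector $\mathbf x_r$ is removed and its weight $\alpha_{r,t}$ passes to another support vector $\mathbf x_c$. Define $e_t$ by $\eta e_t=\alpha_{r,t}(\kappa(\mathbf x_c,\cdot)-\kappa(\mathbf x_r,\cdot))$ at such a trial, and let $e_t=0$ otherwise. The compensated update is

$$f_1^{++}=0,\qquad f_{t+1}^{++}=(1-\eta)f_t^{++}+\eta\,(v_t+e_t). \tag{2}$$

This is the form used in (A.19), as the gradient term in (A.16) is misprinted. The appendix takes $v_t=g_t(f_t^{++})$ when defining the update, but $v_t=g_t(f_t)$ when analyzing it in (A.34). We treat both choices. They coincide if the two runs have the same valid sets.

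**Assumptions.** As in the appendix, we assume the following.

- $\kappa(\mathbf x,\mathbf x)\le X^2$ for all $\mathbf x$.
- $\kappa(\mathbf x_t,\mathbf x_i)\ge\xi_1^2$ for all $i\in N_t$, where $0\le\xi_1\le X$.
- At every removal, $|\alpha_{r,t}|\le\gamma\eta$ and $\kappa(\mathbf x_r,\mathbf x_c)\ge\xi_2^2$, where $0<\xi_2\le X$. This is needed only for the compensated run. (The printed theorem has the misprint $0<\xi_2\le0$.)

Since $\|\kappa(\mathbf x,\cdot)-\kappa(\mathbf x',\cdot)\|^2\le 2X^2-2\kappa(\mathbf x,\mathbf x')$, we have for all $t$ and $f$

$$\|g_t(f)\|\le G:=Ck\sqrt{2X^2-2\xi_1^2},\qquad \|e_t\|\le E:=\gamma\sqrt{2X^2-2\xi_2^2}. \tag{3}$$

Finally, the *moving average* of a sequence $(w_t)$ in $\mathcal H$ is the sequence given by $p_1=0$ and $p_{t+1}=(1-\eta)p_t+\eta w_t$.

## Proof of Lemma 1

We start by replacing the risk with a squared distance.

**Lemma 1.** *For all $f,u\in\mathcal H$, with $g=g_t(f)$,*

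$$\hat{\mathcal L}_t(f)-\hat{\mathcal L}_t(u)\le\tfrac12\|f-g\|^2-\tfrac12\|u-g\|^2 .$$

*Proof.* The hinge part of $\hat{\mathcal L}_t$ is convex and has subgradient $-g$ at $f$. So the left side is at most $\frac12\|f\|^2-\frac12\|u\|^2-\langle g,f-u\rangle$, which equals the right side. □

## Proof of Lemma 2

The next lemma holds for an arbitrary sequence of vectors.

**Lemma 2.** *Let $0<\eta\le1$ and $\lambda=1-\eta/2$. If $(p_t)$ is the moving average of $(w_t)$, then for all $u\in\mathcal H$,*

$$\sum_{t=1}^T\left(\|p_t-w_t\|^2-\|u-w_t\|^2\right)\le\frac{\lambda}{\eta}\|u\|^2+(\lambda^{-2}-1)\sum_{t=1}^T\|w_t\|^2 .$$

*Proof.* Let $d_t=p_t-w_t$. Then

$$\begin{aligned}
\frac\lambda\eta\left(\|p_t-u\|^2-\|p_{t+1}-u\|^2\right)&=2\|\lambda d_t\|^2-2\langle\lambda d_t,u-w_t\rangle\\
&\ge\|\lambda d_t\|^2-\|u-w_t\|^2 .
\end{aligned}$$

The equality uses $p_{t+1}=p_t-\eta d_t$ and $p_t-u=d_t-(u-w_t)$. The inequality is $2\langle a,b\rangle\le\|a\|^2+\|b\|^2$. Summing over $t$ and using $p_1=0$ gives

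$$\lambda^2\sum_{t=1}^T\|d_t\|^2\le\frac\lambda\eta\|u\|^2+\sum_{t=1}^T\|u-w_t\|^2. \tag{4}$$

To finish, multiply the case $u=0$ of Eq. (4) by $\lambda^{-2}-1>0$ and add it to Eq. (4). □

## Proof of Theorem 1

Let $f^*$ minimize $\sum_{t=1}^T\hat{\mathcal L}_t$. As in (A.22), the two regrets are

$$R_T=\sum_{t=1}^T\left(\hat{\mathcal L}_t(f_t)-\hat{\mathcal L}_t(f^*)\right),\qquad R_T^{++}=\sum_{t=1}^T\left(\hat{\mathcal L}_t(f_t^{++})-\hat{\mathcal L}_t(f^*)\right).$$

Let $U=1+2Ck(X^2-\xi_1^2)$, the value assigned to the loss bound in (A.13). Here it is only an abbreviation. The Note after the proof covers other loss bounds. The quantities in (A.23) and (A.24) are

$$\begin{aligned}
B_T&=\frac{\|f^*\|^2}{2\eta}+\eta CkT\left((U-1)+(k+1)C(X^2-\xi_1^2)\right)=\frac{\|f^*\|^2}{2\eta}+\frac{3k+1}{2k}\,\eta TG^2,\\
\Delta&=4\gamma Ck\sqrt{(X^2-\xi_2^2)(X^2-\xi_1^2)}+2\gamma^2(X^2-\xi_2^2)=2GE+E^2 .
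\end{aligned}$$

**Theorem 1.** *Let $0<\eta\le1$. Under the assumptions above:*

*(i) $R_T\le B_T$.*

*(ii) If $v_t=g_t(f_t)$ for all $t$, then $R_T^{++}\le R_T+T\Delta$.*

*(iii) If $v_t=g_t(f_t^{++})$ for all $t$, then $R_T^{++}\le B_T+T\Delta$.*

*Proof.* The function $\lambda^{-2}-1$ is convex in $\eta$ and equals $3\eta$ at $\eta=0$ and $\eta=1$, so it is at most $3\eta$ in between. Hence, whenever all $\|w_t\|\le G$, Lemma 2 gives

$$\frac12\sum_{t=1}^T\left(\|p_t-w_t\|^2-\|f^*-w_t\|^2\right)\le\frac{\|f^*\|^2}{2\eta}+\frac32\eta TG^2\le B_T. \tag{5}$$

For (i), take $w_t=g_t(f_t)$. Then $p_t=f_t$ by Eq. (1), and Lemma 1 bounds $R_T$ by the left side of Eq. (5).

For the other two parts, take $w_t=v_t$. By Eq. (2), $f_t^{++}-p_t$ is the moving average of $(e_t)$. A moving average is a convex combination of zero and its inputs, so Eq. (3) gives $\|p_t\|\le G$ and $\|f_t^{++}-p_t\|\le E$. Thus, for every $g$ with $\|g\|\le G$,

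$$\tfrac12\|f_t^{++}-g\|^2-\tfrac12\|p_t-g\|^2\le E\|p_t-g\|+\tfrac12E^2\le 2GE+\tfrac12E^2\le\Delta. \tag{6}$$

We use this with $g=g_t(f_t^{++})$.

In (ii) we have $p_t=f_t$. Lemma 1 and Eq. (6) give $\hat{\mathcal L}_t(f_t^{++})-\hat{\mathcal L}_t(f_t)\le\Delta$, and we sum over $t$.

In (iii) we have $g=w_t$. Lemma 1 and Eq. (6) give

$$\hat{\mathcal L}_t(f_t^{++})-\hat{\mathcal L}_t(f^*)\le\tfrac12\|p_t-w_t\|^2-\tfrac12\|f^*-w_t\|^2+\Delta .$$

Summing over $t$ and applying Eq. (5) completes the proof. □

**Note:** The bound (A.23) also holds for any other $U$ that bounds the loss of the iterates, meaning $\ell_h(f_s,\mathbf z,\mathbf z')\le U$ for all $s\le T+1$ and $\mathbf z,\mathbf z'\in\mathcal Z$. Put $M=Ck(U-1)$ and $w_t=g_t(f_t)$. The two opposite labelings of a pair give $|f_s(\mathbf x)-f_s(\mathbf x')|\le U-1$, so $|\langle f_s,w_t\rangle|\le M$. Hence

$$\eta\|w_t\|^2=\langle f_{t+1}-(1-\eta)f_t,\,w_t\rangle\le(2-\eta)M,$$

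and therefore

$$(\lambda^{-2}-1)\|w_t\|^2=\eta\|w_t\|^2+\frac{\eta^2(3-\eta)}{(2-\eta)^2}\|w_t\|^2\le\eta G^2+2\eta M .$$

Lemmas 1 and 2 now give $R_T\le\|f^*\|^2/(2\eta)+\eta T(M+G^2/2)$, which implies (A.23).

**Remarks.**

1. *Comparison with the original proof.* Hu et al. (2015) follow the usual analysis of online gradient descent (Zinkevich 2003). They bound the iterates, the loss and the compensated iterates, and then estimate the squared gradient in three pieces. Part (i) above uses none of these estimates, and parts (ii) and (iii) add only Eq. (6). The usual estimates also fall short of the stated constant. Step (A.28) uses $\|\sum_i\varphi_{t,i}\|^2\le\sum_i\|\varphi_{t,i}\|^2$, which fails for two equal nonzero vectors. Correcting that step yields the term $2\eta TG^2$, which exceeds the term in $B_T$ for every $k\ge2$.

2. *Earlier work.* Quadratic lower models, as in Lemma 1, are standard for strongly convex losses (Hazan, Agarwal, and Kale 2007). Eq. (4) is the worst-case analysis of the Widrow–Hoff rule (Cesa-Bianchi, Long, and Warmuth 1993), specialized to a constant input. Viewing budget maintenance as a gradient error follows Wang, Crammer, and Vucetic (2012). The bounds on $\|p_t\|$ and $\|f_t^{++}-p_t\|$ correspond to (A.10) and (A.34). A reference sequence driven by the observed subgradients is also a known device; see, for example, Meunier and Hendrickx (2026, Proposition 4.6). The contribution here is to combine these tools, using Eq. (4) twice in place of a bound on the full gradient. KOIL also has a journal version (Hu et al. 2018). We have not examined its proofs, and our corrections concern only the 2015 appendix.

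3. *Keeping $R_T$ on the right in case (iii).* This is possible at a price that vanishes when the valid sets agree. Let $\delta_t=f_t^{++}-f_t$ and $q_t=g_t(f_t^{++})-g_t(f_t)$, and put $\Gamma=\max_t\|q_t\|\le G$ and $\rho=\Gamma\sqrt{\eta/(2-\eta)}$. Then $\delta_{t+1}=(1-\eta)\delta_t+\eta q_t+\eta e_t$, and $\langle q_t,\delta_t\rangle\le0$ by monotonicity of subgradients. Since $(1-\eta)^2\rho^2+\eta^2\Gamma^2=\rho^2$, the bound $\|\delta_t\|\le E+\rho$ implies
$$\|\delta_{t+1}\|\le\sqrt{(1-\eta)^2(E+\rho)^2+\eta^2\Gamma^2}+\eta E\le E+\rho .$$
So this bound holds for all $t$, and the proof of (ii) gives $R_T^{++}\le R_T+T\left(2G(E+\rho)+\frac12(E+\rho)^2\right)$.

# Counterexamples

Both examples use the kernel $\kappa(x,x')=\cos(x-x')$ on $\mathbb R$. Thus $X=1$, and we identify $\mathcal H$ with $\mathbb R^2$ through $\kappa(x,\cdot)=(\cos x,\sin x)$.

## Different Valid Sets

We show that (A.24) can fail when $v_t=g_t(f_t^{++})$. Take $k=1$, $C=2$, $\eta=\frac12$, $T=5$ and $\varepsilon=10^{-3}$, with the stream

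$$\mathbf z_1=(0,+1),\qquad \mathbf z_2=\mathbf z_4=\mathbf z_5=(\tfrac\pi2,-1),\qquad \mathbf z_3=(\tfrac\pi2-\varepsilon,-1).$$

The compensated run uses the FIFO++ policy with one slot per class. Each new negative example therefore replaces the stored one and inherits its weight.

In both runs $N_1=\emptyset$ and $N_t=\{1\}$ for $t\ge2$. We have $\varphi_{t,1}=a:=(1,-1)$ for $t=2,4,5$, and $\varphi_{3,1}=b:=(1-\sin\varepsilon,-\cos\varepsilon)$. Since $\|a\|^2=2$ and $1<\langle a,b\rangle<2$, the runs are as follows.

| $t$ | $f_t$ | $f_t^{++}$ | $\hat{\mathcal L}_t(f_t^{++})-\hat{\mathcal L}_t(f_t)$ |
|---|---|---|---|
| 1, 2 | $0$ | $0$ | $0$ |
| 3 | $a$ | $a$ | $0$ |
| 4 | $a/2$ | $b/2$ | $\frac34\sin\varepsilon+1-\cos\varepsilon>0$ |
| 5 | $a/4$ | $5a/4$ | $\frac{25}{16}-\frac{17}{16}=\frac12$ |

The valid sets differ at trial 4. The uncompensated run has margin $\langle a/2,a\rangle=1$ and only shrinks. The compensated run has margin $\langle b/2,a\rangle<1$ and moves to $b/4+a$, which compensation turns into $5a/4$.

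All weights have absolute value at most $5/4$, so the assumptions hold with $\xi_1=0$, $\xi_2^2=\cos\varepsilon$ and $\gamma=5/2$. Then $G=2\sqrt2$ and $E\le5\varepsilon/2$, which gives $T\Delta<0.08$. However, $R_T^{++}-R_T>\frac12$.

## Large Learning Rates

We adapt the familiar example of alternating gradients. Take $C=1$, any $k$, and infinite budgets. First present $k$ positive examples at $\pi/6$ and $k$ at $7\pi/6$. Then present an even number of negative examples, alternating between $-\pi/6$ and $5\pi/6$.

For $t>2k$, all $k$ neighbors have kernel value $\xi_1^2=\frac12$, so $G=k$. They share one vector $\varphi_{t,i}=\varphi_t$, which alternates between $(0,1)$ and $(0,-1)$. The total risk is an even, strictly convex function, so $f^*=0$.

By induction, $f_t=-s_t\varphi_t$ for $t>2k$, where

$$s_{2k+1}=0,\qquad s_{t+1}=\eta G-(1-\eta)s_t .$$

Indeed, this recursion keeps $s_t\ge0$ (and $s_t\le\eta G$ if $\eta\le1$), so every neighbor stays valid. The regret at trial $t$ is $\frac12s_t^2+Gs_t$. For $0<\eta<2$ we have $s_t\to\eta G/(2-\eta)$, and hence, with $\lambda=1-\eta/2$,

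$$\frac{R_T}{T}\to\frac12(\lambda^{-2}-1)G^2,\qquad\text{while}\qquad\frac{B_T}{T}=\frac12\left(3+\frac1k\right)\eta G^2 .$$

The example has three consequences.

- For $0<\eta\le1$, the coefficient $\frac12(\lambda^{-2}-1)G^2$ of $T$ given by Lemmas 1 and 2 is optimal.
- For $1<\eta<2$, strict convexity gives $\lambda^{-2}-1>3\eta$. So $R_T>B_T$ once $k$, and then $T$, are large enough.
- For $\eta\ge2$, we have $s_t\to\infty$. So $R_T>B_T$ for every $k$ once $T$ is large enough.
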